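\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fn}{\hat{f}_{n,h}}

\title{\bf Level set estimation on manifolds:\\ a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the plug-in kernel estimator of a level set $L_f(\lambda)$, where $f$ is a density on a compact manifold $M\subset\R^d$ that may have a boundary. Cholaquidis, Fraiman and Moreno proved its almost sure consistency using a bias expansion for a boundary-corrected estimator. We give a short, self-contained proof that uses no expansion and no correction. Dominated convergence in a single chart shows that the boundary can only lower the limiting values of the density estimator, and this one-sided information suffices. The proof needs only a $\C^1$ manifold, a continuous density and a bandwidth $h\to0$ with $nh^{d'}/\log n\to\infty$, where $d'=\dim M$. We also recover the result of those authors on $r$-convex hulls and, separately, their uniform rates for the density.
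\end{abstract}

\section{Introduction}

The level sets $L_f(\lambda)=\{x:f(x)\geq\lambda\}$ of a density $f$ describe where a distribution is concentrated, and so they play a central role in clustering and in the detection of outliers. A natural estimator is obtained by replacing $f$ with a kernel estimator. General theorems that pass from uniform convergence of functions to convergence of their level sets can be found in \cite{mol98} and \cite{cgr06}. For data on manifolds, other level set estimators are studied in \cite{jiang17} and \cite{bcr24}.

Suppose that $f$ is a density on an unknown compact manifold $M\subset\R^d$ of known dimension $d'$. The kernel estimator $\fn$ built from Euclidean distances was analyzed in \cite{og09}. When $\partial M=\emptyset$, uniform rates are given in \cite{ww20} and \cite{bp26}, among others. At points of $\partial M$, however, $\fn$ tends to $f/2$, so uniform convergence fails in general. Expansions of kernel integrals near the boundary are derived in \cite{bs17}, \cite{vba19} and, for manifolds with corners, \cite{bd26}.

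Cholaquidis, Fraiman and Moreno showed that $L_{\fn}(\lambda)$ is nevertheless almost surely (a.s.) consistent. Their main results, \cite[Theorems 5.1 and 5.2]{cfm}, give convergence in Hausdorff distance and, for level sets that avoid $\partial M$, convergence of the boundaries and convergence in measure. The proof first uses positive reach to obtain a normal collar and a bound on the injectivity radius. These allow the bias expansion of \cite{bs17} to be applied to a boundary-corrected estimator, which is then compared with $\fn$ outside a shrinking strip around $\partial M$. Level sets that avoid $\partial M$ are handled by three general theorems of set estimation. For the others, the Hausdorff distance is split into three terms, two of which account for the strip, and each term has its own argument.

All of these steps can be dropped. Hausdorff convergence requires only that the estimated set has no spurious points and misses no part of $L_f(\lambda)$. The first requirement follows from the inequality
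\begin{equation}\label{onesided}
\limsup_n\fn(x_n)\leq f(p)\quad\text{whenever }x_n\to p,
\end{equation}
and the second from pointwise convergence on the dense set $M\setminus\partial M$. Inequality \eqref{onesided} holds on $\partial M$ as well, because in a chart the boundary only removes part of the domain of integration of a positive kernel. We never need to compute which part. What remains is one application of dominated convergence, one Chernoff bound and a few lines of topology. The hypotheses weaken accordingly: $M$ is $\C^1$ instead of $\C^2$ and orientable, $f$ is continuous instead of $\C^4$, and $nh^{d'}/\log n\to\infty$ replaces $nh^{d'+3}/\log n\to\infty$.

The tools are classical, and our contribution is to show that they are enough. Inequality \eqref{onesided} is the upper half of hypo-convergence. Its relation to level sets is developed in \cite{brw92} and \cite[Chapter 7]{rw98}, and it is used for density estimation in \cite{rw17}. Rescaling a kernel integral and passing to the limit is Bochner's lemma, as in \cite{par62}. Rescalings on manifolds and more general sets appear in \cite{ken25} and \cite{bd26}, and the latter identifies the leading term at the boundary as the Gaussian mass of the tangent cone. The random part is treated by the usual covering argument, as in \cite{hr09} and \cite{cfm}.

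\section{Roadmap}

Section \ref{notation} fixes the charts and recalls a criterion for Hausdorff convergence. Section \ref{density} describes the limits of $\fn$ along convergent sequences. It also contains a rate of convergence, which no other result depends on. The main theorem is stated in Section \ref{level}, and Section \ref{rconv} deals with $r$-convex hulls. The proofs are collected in the appendix, where the first three make up the whole proof of the main theorem.

\section{Notation and geometric framework}\label{notation}

Throughout, $M\subset\R^d$ is a compact embedded $\C^1$ manifold of dimension $d'\geq1$, whose boundary $\partial M$ may be empty. We write $\|\cdot\|$ for the Euclidean and operator norms, $\omega$ for the volume measure of $M$ and $\rho$ for its geodesic distance. We put $b_x=\rho(x,\partial M)$, with $\rho(x,\emptyset)=\infty$. Apart from the symbol $\partial M$, boundaries and open subsets refer to the topology of $M$.

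The only geometry we use is the definition of a manifold. Given $p\in M$, there is a $\C^1$ parametrization
$$\varphi:U=\{u\in H:\|u\|<R\}\to M,\qquad\varphi(0)=p,$$
which is a homeomorphism onto an open neighborhood of $p$. Here $H=\R^{d'}$ if $p\notin\partial M$. Otherwise $H$ is a closed half-space whose bounding hyperplane contains $0$ and corresponds to $\partial M$. After a linear change of coordinates, $A=D\varphi(0)$ is an isometry. After decreasing $R$, we have $R\leq1$, the map $\varphi$ is $\C^1$ up to the closure of $U$ (and $\C^2$ if $M$ is), and $\|D\varphi-A\|\leq1/6$. Integrating along segments of the convex set $U$ gives
\begin{equation}\label{bilip}
\tfrac56\|u-w\|\leq\|\varphi(u)-\varphi(w)\|\leq\rho\big(\varphi(u),\varphi(w)\big)\leq\tfrac76\|u-w\|.
\end{equation}
In this chart $\omega$ has the bounded continuous density $J=\det(D\varphi^\top D\varphi)^{1/2}$, and $J(0)=1$. The charts show that $\rho$ induces the topology of $M$, that $M$ is locally connected, and that $M\setminus\partial M$ is open, dense and of full volume.

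For $S,S'\subset M$, the Hausdorff distance is
$$d_H(S,S')=\max\Big\{\sup_{x\in S}\rho(x,S'),\ \sup_{x\in S'}\rho(x,S)\Big\},$$
with $d_H(\emptyset,\emptyset)=0$. For Borel sets we put $d_\mu(S,S')=\mu(S\triangle S')$, where $\mu$ is any finite measure with a density with respect to $\omega$.

On a compact space, Painlev\'e--Kuratowski convergence implies Hausdorff convergence (see \cite[Chapter 4]{rw98}). We use this well-known fact in the following form.

\begin{proposition}\label{crit}
Let $S\subset M$ be compact and let $S_n\subset M$. Then $d_H(S_n,S)\to0$ provided that
\begin{itemize}
\item[(i)] whenever $x_n\in S_n$ and $x_n\to p$ along a subsequence, $p\in S$;
\item[(ii)] every open set that meets $S$ also meets $S_n$ for all large $n$.
\end{itemize}
\end{proposition}

\section{Density estimation}\label{density}

Let $X_1,X_2,\dots$ be iid with density $f$ with respect to $\omega$. As in \cite{cfm}, we take $K(t)=\pi^{-d'/2}e^{-t^2}$, so that $\int_{\R^{d'}}K(\|v\|)\,dv=1$. For a deterministic bandwidth $h=h_n>0$ we set
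$$\fn(x)=\frac{1}{nh^{d'}}\sum_{i=1}^nK\Big(\frac{\|x-X_i\|}{h}\Big),\quad x\in M,\qquad\text{and}\qquad\varepsilon_n=\Big(\frac{\log n}{nh^{d'}}\Big)^{1/2}.$$
The next theorem contains everything that we need to know about $\fn$.

\begin{theorem}\label{seq}
Let $f$ be continuous, $h\to0$ and $nh^{d'}/\log n\to\infty$. With probability one, for every $p\in M$ and every sequence $x_n\to p$ in $M$,
\begin{equation}\label{limits}
\tfrac12f(p)\leq\liminf_n\fn(x_n)\leq\limsup_n\fn(x_n)\leq f(p).
\end{equation}
On the same event, $\fn(x_n)\to f(p)$ if $p\notin\partial M$, and $\fn(p)\to f(p)/2$ if $p\in\partial M$.
\end{theorem}

Statements of this kind also apply to subsequences, since the missing terms can be set equal to $p$.

With one more derivative for $M$ and two for $f$, there is a rate. It is not needed for level sets, and we include it only to recover the density results of \cite{cfm} as well.

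\begin{theorem}\label{rate}
In the setting of Theorem \ref{seq}, let $M$ and $f$ be $\C^2$. There is a constant $C$ such that, a.s., for all large $n$ and all $x\in M\setminus\partial M$,
$$|\fn(x)-f(x)|\leq C\Big(\frac{h^2}{\min(1,b_x)^2}+\varepsilon_n\Big).$$
\end{theorem}

\begin{remark}
Let $M_n\subset M$ and suppose that the numbers $c_n=\inf_{x\in M_n}b_x$ are finite, hence bounded, with $c_n/h\to\infty$. The error on $M_n$ is then $O(h^2/c_n^2+\varepsilon_n)$. This is $o(h/c_n)$ as soon as $nh^{d'+2}/\log n\to\infty$, which gives \cite[Theorem 4.1]{cfm}. On a fixed set at positive distance from $\partial M$ the error is $O(h^2+\varepsilon_n)$. This is $o(1/\beta_n)$ whenever $\beta_nh^2\to0$ and $\beta_n\varepsilon_n\to0$, which gives \cite[Theorem 4.2]{cfm}.
\end{remark}

\section{Level set estimation}\label{level}

Fix $\lambda>0$ and write
$$L=L_f(\lambda)=\{x\in M:f(x)\geq\lambda\},\qquad L_n=L_{\fn}(\lambda)=\{x\in M:\fn(x)\geq\lambda\}.$$
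We use the two conditions on the level that appear in \cite{cfm}.
\begin{itemize}
\item[(A)] Each point of $\{f=\lambda\}$ is a limit of points of $\{f>\lambda\}$.
\item[(B)] Each point of $\{f=\lambda\}$ is a limit of points of $\{f<\lambda\}$.
\end{itemize}
In the main theorem, $L$ is allowed to meet $\partial M$.

\begin{theorem}\label{main}
Let $f$ be continuous, $h\to0$ and $nh^{d'}/\log n\to\infty$. The following statements hold with probability one.
\begin{itemize}
\item[1.] Under (A), $d_H(L_n,L)\to0$.
\item[2.] Under (A) and (B), if $f$ takes no value in $[\lambda,2\lambda]$ on $\partial M$, then $d_H(\partial L_n,\partial L)\to0$. This applies in particular when $L\cap\partial M=\emptyset$.
\item[3.] If $\mu\{f=\lambda\}=0$, then $d_\mu(L_n,L)\to0$. This applies in particular when $f$ is $\C^1$ and $\nabla f\neq0$ on $\{f=\lambda\}$.
\end{itemize}
\end{theorem}

Item 1 contains \cite[Theorem 5.2]{cfm} and the second assertion of \cite[Theorem 5.1]{cfm}. Items 2 and 3 contain the first and third assertions of that theorem, the first being read as follows.

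\begin{remark}
The boundary hypothesis of \cite[Theorem 5.1]{cfm} is printed as $\partial L\cap\partial M=\emptyset$, whereas the abstract, the roadmap and the proof in that paper all use $L\cap\partial M=\emptyset$. Items 1 and 3 need neither. For the convergence of boundaries, the printed condition is not sufficient if $\partial L$ is taken relative to $M$. For example, let $M=[0,1]$, $f(x)=x+1/2$ and $\lambda=1$, so that (A) and (B) hold and $\partial L=\{1/2\}$. By Theorem \ref{seq}, a.s. $\fn(3/4)\to5/4$ and $\fn(1)\to3/4$. Hence $\partial L_n$ eventually meets $[3/4,1]$, and $d_H(\partial L_n,\partial L)\geq1/4$.
\end{remark}

\section{Level set estimation under $r$-convexity}\label{rconv}

For $r>0$, the $r$-convex hull $C_r(S)$ of $S\subset M$ is what is left of $M$ after removing all the open geodesic balls of radius $r$ that are disjoint from $S$. The set $S$ is $r$-convex if $C_r(S)=S$. Consider the subsamples
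$$\hat{\mathcal X}_n=\{X_i:i\leq n,\ \fn(X_i)>\lambda\},\qquad\mathcal X_n=\{X_i:i\leq n,\ f(X_i)>\lambda\}.$$
The argument for item 1 also yields \cite[Theorem 6.1]{cfm}.

\begin{theorem}\label{hull}
In the setting of Theorem \ref{main}, assume (A), and assume that $L$ and, a.s., the sets $L_n$ are $r$-convex. Then, a.s.,
$$d_H\big(C_r(\hat{\mathcal X}_n),L\big)\to0\qquad\text{and}\qquad d_H\big(C_r(\hat{\mathcal X}_n),C_r(\mathcal X_n)\big)\to0.$$
\end{theorem}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{crit}]
Fix $\delta>0$. By (i) and the compactness of $M$, only finitely many $S_n$ contain a point at distance at least $\delta$ from $S$. Next, cover $S$ with finitely many open $\rho$-balls of radius $\delta$ centered in $S$. By (ii), all of them meet $S_n$ for large $n$. Thus $d_H(S_n,S)\leq2\delta$ for large $n$.
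\end{proof}

\begin{proof}[Proof of Theorem \ref{seq}]
We first prove the assertions for $m_n(x)=E\fn(x)$, and then show that a.s. $\fn-m_n\to0$ uniformly on $M$.

\smallskip
\emph{The mean.} Take a chart at $p$. For large $n$ we have $x_n=\varphi(u_n)$ with $u_n\to0$, and the compact set $M\setminus\varphi(U)$ stays at Euclidean distance at least some $\delta>0$ from $x_n$. That set contributes at most $h^{-d'}K(\delta/h)\to0$ to $m_n(x_n)$. On $\varphi(U)$, substitute $y=\varphi(u_n+hv)$. With $q=(f\circ\varphi)J$ and $V_n=\{v:u_n+hv\in U\}$,
$$m_n(x_n)=\int_{V_n}K\Big(\frac{\|\varphi(u_n+hv)-\varphi(u_n)\|}{h}\Big)\,q(u_n+hv)\,dv+o(1).$$
For fixed $v$, along the indices $n$ with $v\in V_n$,
$$\frac{\varphi(u_n+hv)-\varphi(u_n)}{h}=\int_0^1D\varphi(u_n+thv)v\,dt\to Av,$$
so the integrand tends to $K(\|v\|)f(p)$. By \eqref{bilip} it is at most $K(5\|v\|/6)\sup q$. Apply dominated convergence to the difference between the integrand and its limit, extended by zero outside $V_n$. This gives
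\begin{equation}\label{mean}
m_n(x_n)=\theta_nf(p)+o(1),\qquad\text{where }\theta_n=\int_{V_n}K(\|v\|)\,dv\leq1.
\end{equation}
Since $H$ is a convex cone, each $v\in H$ lies in $V_n$ for large $n$. By Fatou's lemma, $\liminf\theta_n\geq\int_HK(\|v\|)\,dv$, which is $1$ if $p\notin\partial M$ and $1/2$ otherwise. If $x_n=p\in\partial M$, then also $V_n\subset H$, so $\theta_n\to1/2$. All the assertions therefore hold for $m_n$.

\smallskip
\emph{The fluctuation.} The number $B=\sup_{n,x}m_n(x)$ is finite. Otherwise, by compactness, $m_n(x_n)\to\infty$ along a subsequence on which $x_n$ converges, contrary to \eqref{mean}. Let $n\geq4$ be so large that $h\leq1$ and $\varepsilon_n\leq1$. For fixed $x$, the variables $Y_i=K(\|x-X_i\|/h)$ lie in $[0,1]$, so $\operatorname{Var}Y_i\leq EY_i\leq Bh^{d'}$. As $e^s\leq1+s+s^2$ for $|s|\leq1$,
$$E\exp\big(\pm\varepsilon_n(Y_i-EY_i)\big)\leq1+Bh^{d'}\varepsilon_n^2\leq n^{B/n}.$$
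By independence and Markov's inequality, for $t>0$,
$$P\big(|\fn(x)-m_n(x)|>t\varepsilon_n\big)\leq2n^B\exp(-tnh^{d'}\varepsilon_n^2)=2n^{B-t}.$$
Being bounded in $\R^d$, $M$ contains a Euclidean $n^{-3}$-net with $O(n^{3d})$ points. Take $t=B+3d+2$. By the Borel--Cantelli lemma, a.s. for large $n$ we have $|\fn-m_n|\leq t\varepsilon_n$ on the whole net. Since $|K'|\leq1$, both $\fn$ and $m_n$ are Lipschitz with constant $h^{-d'-1}\leq h^{-2d'}\leq n^2$. Hence, a.s. for large $n$,
\begin{equation}\label{fluct}
\sup_{x\in M}|\fn(x)-m_n(x)|\leq t\varepsilon_n+2/n\leq(t+1)\varepsilon_n,
\end{equation}
and $\varepsilon_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event of Theorem \ref{seq}. For items 1 and 2 we check the conditions of Proposition \ref{crit}.

\smallskip
1. (i) If $x_n\in L_n$ and $x_n\to p$ along a subsequence, then $f(p)\geq\lambda$ by \eqref{limits}.

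(ii) Let $G$ be an open set that meets $L$. By (A), the open set $G\cap\{f>\lambda\}$ is nonempty, so it contains a point $a\notin\partial M$. Since $\fn(a)\to f(a)>\lambda$, we have $a\in L_n$ for large $n$.

\smallskip
2. By continuity and (B), $\partial L=\{f=\lambda\}$.

(i) If $x_n\in\partial L_n$ and $x_n\to p$ along a subsequence, then $\fn(x_n)=\lambda$, and \eqref{limits} gives $\lambda\leq f(p)\leq2\lambda$. Hence $p\notin\partial M$, and so $f(p)=\lim\fn(x_n)=\lambda$.

(ii) Let $G$ be an open set that meets $\partial L$. Shrinking it, we may assume that it is connected. By the proof of item 1, $G$ meets $L_n$ for large $n$. By (B), it contains a point $b$ with $f(b)<\lambda$, and $b\notin L_n$ for large $n$ by \eqref{limits}. A connected set that meets both $L_n$ and its complement meets $\partial L_n$.

\smallskip
3. The indicator of $L_n$ converges to that of $L$ at each point outside the $\mu$-null set $\partial M\cup\{f=\lambda\}$, so dominated convergence applies. If $f$ is $\C^1$ and $\nabla f\neq0$ on $\{f=\lambda\}$, then $\{f=\lambda\}\setminus\partial M$ is a $\C^1$ hypersurface of $M\setminus\partial M$ and has volume zero.
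\end{proof}

\begin{proof}[Proof of Theorem \ref{hull}]
The hull is monotone, so
$$\hat{\mathcal X}_n\subset C_r(\hat{\mathcal X}_n)\subset L_n\qquad\text{and}\qquad\mathcal X_n\subset C_r(\mathcal X_n)\subset L.$$
In view of \eqref{limits}, both sequences of hulls satisfy (i) with $S=L$.

Since $M$ has a countable base, a.s. every open set of positive probability contains some $X_i$. If an open set $G$ meets $L$, then $(G\cap\{f>\lambda\})\setminus\partial M$ is open and nonempty, so it has positive probability and contains some $X_i$. Theorem \ref{seq} holds at all points simultaneously, so $\fn(X_i)\to f(X_i)>\lambda$. Thus $X_i\in\hat{\mathcal X}_n\cap\mathcal X_n$ for large $n$, which is (ii). Both sequences of hulls therefore converge to $L$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
By \eqref{fluct}, it is enough to bound $m_n(x)-f(x)$. We use the standard device of writing $M$ as a graph over its tangent space (see for instance \cite[Lemma 4.1]{ken25}). By compactness, it suffices to fix one chart and consider $x=\varphi(u)\notin\partial M$ with $\|u\|<R/2$. All the $O(\cdot)$ terms below are uniform in such $x$. These points are at distance bounded below from $M\setminus\varphi(U)$, so that set contributes $O(h^2)$ to $m_n(x)$.

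Regard $A_u=D\varphi(u)$ as a map onto the tangent space $T=T_xM$; then $\|A_u^{-1}\|\leq6/5$. Let $\Pi$ be the orthogonal projection onto $T$, and put $F(w)=\Pi(\varphi(w)-x)$ for $w\in U$. Then
$$\|DF-A_u\|=\|\Pi(D\varphi-A_u)\|\leq\tfrac13,\qquad\text{so}\qquad\|F(w)-F(w')\|\geq\tfrac12\|w-w'\|.$$
We may thus use $z=F(w)$ as a coordinate, and $\|w-u\|\leq2\|z\|$.

Let $s=\min(b_x,R)/3$. The closed ball with center $u$ and radius $s$ lies in $U$. Otherwise it would reach the bounding hyperplane of $H$, and \eqref{bilip} would give $b_x\leq7s/6$. For $z\in T$ with $\|z\|\leq s/2$, the map $w\mapsto w-A_u^{-1}(F(w)-z)$ is $2/5$-Lipschitz and moves $u$ by at most $3s/5$. It is therefore a contraction of this ball into itself and has a fixed point. Hence
\begin{equation}\label{ball}
F(U)\supset\{z\in T:\|z\|\leq s/2\}.
\end{equation}

Write $y=\varphi(w)=x+z+g(z)$ with $g(z)\perp T$. Since $(I-\Pi)A_u=0$, Taylor's formula for $\varphi$ gives $g(z)=O(\|z\|^2)$, $w-u=A_u^{-1}z+O(\|z\|^2)$ and
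$$Dg(z)=(I-\Pi)D\varphi(w)DF(w)^{-1}=O(\|z\|).$$
Consequently
\begin{align*}
d\omega(y)&=\det(I+Dg^\top Dg)^{1/2}\,dz=\big(1+O(\|z\|^2)\big)\,dz,\\
f(y)&=f(x)+\langle\nabla f(x),z\rangle+O(\|z\|^2),\\
K(\|y-x\|/h)&=K(\|z\|/h)\,e^{-\|g(z)\|^2/h^2}=K(\|z\|/h)\big(1+O(\|z\|^4/h^2)\big).
\end{align*}
The sets $F(U)$ are uniformly bounded, and $\int_Th^{-d'}K(\|z\|/h)\|z\|^j\,dz=O(h^j)$ for $j=2,4$. Therefore
$$m_n(x)=\int_{F(U)}h^{-d'}K(\|z\|/h)\big(f(x)+\langle\nabla f(x),z\rangle\big)\,dz+O(h^2).$$
By symmetry, the same integral over all of $T$ equals $f(x)$. On $T\setminus F(U)$ we have $\|z\|>s/2$ by \eqref{ball}, so $f(x)+\langle\nabla f(x),z\rangle=O(\|z\|^2/s^2)$ there. It follows that $m_n(x)-f(x)=O(h^2/s^2)$. Since $s\geq R\min(1,b_x)/3$, the theorem is proved.
\end{proof}

\end{document}
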